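# A DIRECT PROOF OF GLOBAL CONVERGENCE FOR THE THREE-TERM CONJUGATE GRADIENT METHOD WITH A WOLFE-TYPE LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du and Chen proved that a three-term conjugate gradient method with descent directions and their Wolfe-type line search satisfies $\liminf\|g_k\|=0$, provided that the objective is bounded below and has a Lipschitz gradient, the restart term obeys two bounds, and $\sum\|d_k\|^{-2}=\infty$. We give a short direct proof under the same hypotheses. It rests on one inequality, valid at every iteration after the first, and does not use the Zoutendijk condition.

**AMS Subject Classification:** 65K05, 90C30

**Key Words:** three-term conjugate gradient method, Wolfe-type line search, global convergence

## 1. Introduction

Let $f:R^n\to R$ be a continuously differentiable function to be minimized, let $g$ be its gradient, and let $\|\cdot\|$ be the Euclidean norm. Starting from $x_1$, a line search method generates the points

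$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0. \tag{1}$$

Write $g_k=g(x_k)$. The general three-term conjugate gradient method starts from a descent direction $d_1$, usually $-g_1$, and continues with

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_{t(p)},\qquad k\ge2. \tag{2}$$

Here $\beta_k$ and $\gamma_k$ are scalars, and $t(p)$ is the last restart index before $k$. The choice $\gamma_k=0$ gives the usual two-term method.

Restarts of this kind go back to Beale [1] and Powell [6]. Under the strong Wolfe line search, Dai, Han, Liu, Sun, Yin and Yuan [2] analysed the two-term method without a sufficient descent condition, and Dai and Yuan [3] treated the three-term method. Du and Chen [4] introduced a different line search and showed that, under two bounds on the restart term, divergence of $\sum\|d_k\|^{-2}$ forces $\liminf\|g_k\|=0$.

The arguments in [2] and [4] share a plan. One first obtains the condition of Zoutendijk [7],

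$$\sum_k \frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty.$$

One then supposes that the gradients stay away from zero. That lower bound is used to control an error term for large $k$, which gives $\sum\|g_k\|^4/\|d_k\|^2<\infty$. A contradiction with the Zoutendijk condition also underlies the recent analysis of vector conjugate gradient methods by Lucambio Pérez and Prudente [5].

For the theorem of Du and Chen, this plan can be bypassed. We show that

$$\|g_k\|^2\le 2\delta_k\|d_k\|+\delta_k^2\qquad(k\ge2),$$

where $\delta_k$ is a constant multiple of the total length of two consecutive steps. Since $\sum\delta_k^2<\infty$, the theorem follows from the comparison test.

Section 2 gives the assumptions and one estimate for the line search. Section 3 proves the main theorem and derives the two other convergence criteria of [4] from the same inequality. Section 4 compares the proof with the earlier ones. No result from the literature is used in the proofs.

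## 2. Preliminaries

We work under the assumptions of [4].

(a) The function $f$ has a finite infimum $f_*$ on $L_0=\{x\in R^n: f(x)\le f(x_1)\}$.

(b) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $L_0$.

The line search of Du and Chen has parameters $0<\rho<\sigma<1$ and accepts $\alpha_k$ when

$$f(x_{k+1})-f(x_k)\le-\rho\alpha_k^2\|d_k\|^2, \tag{3}$$

$$g_{k+1}^Td_k\ge-2\sigma\alpha_k\|d_k\|^2. \tag{4}$$

As in [4], the iteration is assumed not to terminate. We call $d_k$ a descent direction if $g_k^Td_k<0$, in which case $g_k$ and $d_k$ are nonzero. Put

$$s_k=\alpha_k\|d_k\|=\|x_{k+1}-x_k\|,\qquad M=L+2\sigma.$$

The length of a step controls the slope of $f$ at both of its ends.

**Lemma 1.** *Assume (a) and (b). Let the iteration (1) have descent directions and satisfy (3) and (4). Then $\sum_{k\ge1}s_k^2\le(f(x_1)-f_*)/\rho$, and for every $k\ge1$,*

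$$\max\{|g_k^Td_k|,\ |g_{k+1}^Td_k|\}\le Ms_k\|d_k\|. \tag{5}$$

*Proof.* By (3) all iterates lie in $L_0$, and summing (3) gives the first claim. Applying (4), (b) and descent, in this order, we get

$$-2\sigma s_k\|d_k\|\ \le\ g_{k+1}^Td_k\ \le\ g_k^Td_k+Ls_k\|d_k\|\ \le\ Ls_k\|d_k\|.$$

This chain contains both bounds in (5). □

## 3. Main Results

The following is the main theorem of Du and Chen [4, Theorem 1].

**Theorem 1.** *Assume (a) and (b). Let the method (1), (2) have descent directions and satisfy (3) and (4). Suppose that there are constants $\sigma_1,\sigma_2>0$ such that, for all $k\ge2$,*

$$\|\gamma_kd_{t(p)}\|\le\sigma_1\|g_k\|, \tag{6}$$

$$\gamma_kg_k^Td_{t(p)}\le\sigma_2|\beta_kg_k^Td_{k-1}|. \tag{7}$$

*If*

$$\sum_{k\ge1}\frac1{\|d_k\|^2}=\infty, \tag{8}$$

*then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Let $K=M(1+\sigma_1)(1+\sigma_2)$ and $\delta_k=K(s_{k-1}+s_k)$ for $k\ge2$. By Lemma 1, $\sum\delta_k^2<\infty$.

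By (2) and (6), $\|\beta_kd_{k-1}\|\le(1+\sigma_1)(\|d_k\|+\|g_k\|)$. Take the inner product of (2) with $g_k$, and apply (7), then (5), then this bound:

$$\begin{aligned}
\|g_k\|^2&\le|g_k^Td_k|+(1+\sigma_2)|\beta_kg_k^Td_{k-1}|\\
&\le Ms_k\|d_k\|+(1+\sigma_2)Ms_{k-1}\|\beta_kd_{k-1}\|\\
&\le\delta_k(\|d_k\|+\|g_k\|).
\end{aligned} \tag{9}$$

Since $2\delta_k\|g_k\|\le\delta_k^2+\|g_k\|^2$, it follows that

$$\|g_k\|^2\le2\delta_k\|d_k\|+\delta_k^2. \tag{10}$$

The series $\sum\delta_k^2$ converges and $\sum\|d_k\|^{-2}$ diverges, so the ratio $\delta_k^2\|d_k\|^2$ of their terms tends to zero along a subsequence. Also $\delta_k\to0$. By (10), $g_k\to0$ along that subsequence. □

This completes the proof of the main theorem. Du and Chen also give two conditions that can replace (8), and (10) handles both. Inequality (10) was obtained without (8). It shows that if $\liminf\|g_k\|>0$, then there is $c>0$ such that

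$$\delta_k\|d_k\|\ge c\quad\text{for all large }k. \tag{11}$$

So in each case it suffices to rule out (11). We shall also use $|g_k^Td_k|\le\delta_k\|d_k\|$, which follows from (5).

**Theorem 2** (cf. [4, Theorem 2]). *Theorem 1 remains true if (8) is replaced by the condition that, for some $r\in[0,2]$,*

$$\sum_{k\ge1}\frac{|g_k^Td_k|^r}{\|d_k\|^2}=\infty.$$

*Proof.* Under (11), for large $k$ the $k$-th term of this series is at most $\delta_k^2(\delta_k\|d_k\|)^{r-2}\le c^{r-2}\delta_k^2$. The series would then converge. □

The printed statement of [4, Theorem 3] has $d_k$ in place of $d_{k-1}$ in (12) below, and the indices of its product do not match. We state and prove it with the hypotheses that its proof in [4] uses.

**Theorem 3.** *Theorem 1 remains true if (8) is replaced by the following two conditions. First,*

$$\beta_k\gamma_kd_{k-1}^Td_{t(p)}\le0\qquad(k\ge2). \tag{12}$$

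*Second, there are a constant $c_1>0$ and indices $k_i\to\infty$ such that*

$$\prod_{j=l}^{k_i}|\beta_j|\le c_1\qquad(2\le l\le k_i). \tag{13}$$

*Proof.* Square the identity $d_k+g_k=\beta_kd_{k-1}+\gamma_kd_{t(p)}$ and use (6) and (12). This gives

$$(1-e_k)\|d_k\|^2\le\beta_k^2\|d_{k-1}\|^2,\qquad e_k=\frac{\sigma_1^2\|g_k\|^2+2|g_k^Td_k|}{\|d_k\|^2}. \tag{14}$$

Suppose that (11) holds. Then $\|d_k\|\to\infty$, because $\delta_k\to0$. Moreover, $q_k=\delta_k/\|d_k\|$ is summable, because $q_k\le\delta_k^2/c$ for large $k$. By (10), $e_k\le2(1+\sigma_1^2)q_k+\sigma_1^2q_k^2$, so $e_k$ is summable too.

Fix $l\ge2$ with $\sum_{k\ge l}e_k\le\frac12$. For $k_i\ge l$ we have $\prod_{k=l}^{k_i}(1-e_k)\ge1-\sum_{k=l}^{k_i}e_k\ge\frac12$. Multiplying (14) over $l\le k\le k_i$ and using (13), we obtain

$$\|d_{k_i}\|^2\le2c_1^2\|d_{l-1}\|^2.$$

This contradicts $\|d_k\|\to\infty$. □

## 4. Discussion

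The elementary estimates above have earlier sources. Linking two consecutive iterations through the inner product of the recursion with $g_k$ is the idea behind [2, Theorem 2.3]. The first line of (9), the triangle inequality for $\|\beta_kd_{k-1}\|$, the summability of $s_k^2$ and the bound on $|g_k^Td_k|$ in (5) all occur in [4]. For a different line search, [5, Lemma 4.2] also bounds slopes at both ends of a step, and [5, Theorem 4.3] uses a convergent product to control the growth of the directions. Our description of [3] follows the account in [4].

The simplification comes from measuring both slopes by the step length alone and from not dividing by $\|d_k\|$. This removes three stages of the proof of Theorem 1 in [4], each of which has a counterpart in the two-term argument of [2].

1. The Zoutendijk condition is neither proved nor quoted. The only summability needed comes from adding up (3).
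2. No lower bound on $\|g_k\|$ is assumed. In [4] such a bound is needed to move an error term to the left side, with a coefficient that must then be shown to be small for large $k$. Here (10) holds for every $k\ge2$.
3. The series $\sum\|g_k\|^4/\|d_k\|^2$ is never estimated. The proof exhibits the required subsequence: any one on which $(s_{k-1}+s_k)\|d_k\|\to0$ will do.

The proof of Theorem 3 also dispenses with the auxiliary lemma on divergent series [4, Lemma 3] and with the division into cases.

Because (9) holds from the second iteration on, it also gives a bound after finitely many steps. Assume the hypotheses of Theorem 1 other than (8), and let $m_N=\min_{1\le k\le N}\|g_k\|$ for $N\ge2$. The function $u\mapsto u^2/(\|d_k\|+u)$ is increasing for $u\ge0$, and $m_N\le\|g_1\|$. Hence (9) yields $m_N^2/(\|d_k\|+\|g_1\|)\le\delta_k$ for $2\le k\le N$. Squaring, summing and applying Lemma 1, we find

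$$m_N^4\sum_{k=2}^N\frac1{(\|d_k\|+\|g_1\|)^2}\le\frac{4K^2\,(f(x_1)-f_*)}{\rho}.$$
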